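# Irrelevant Cluster-Level Variables Selected by GIC Can Fit an Omitted Random Intercept

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider all-subsets selection by the generalized information criterion (GIC) in a fixed-effect linear, logistic or Poisson regression, when the data follow the corresponding model with a normal random intercept. There are $m$ clusters of bounded size, each with at least two units. A fixed set of true covariates is kept in every model. The search runs over $q$ irrelevant cluster-level variables with iid sub-Gaussian entries, where $q/m\to\infty$ and $\log q=o(m)$.

We characterize the limit of the selected fit for every penalty $\lambda\sim2\tau\log(q/m)$, $0<\tau<\infty$. At $\tau=1$ the selected fixed-effect model estimates the mixed model. The coefficients of the true covariates are consistent, so the attenuation of logistic regression disappears. The squared coefficients of the extra variables add up, in the limit, to the variance of the random intercept, and their fitted contribution has the empirical law of a posterior sample of the random intercepts. In the linear and logistic models with a nondegenerate random intercept there is a threshold $\tau_c>1$. Above it the usual misspecified limit returns. Below it the ratio of the sandwich to the model-based variance of the intercept score converges to $\tau$.

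## 1 Background and Preliminaries

### 1.1 Background

When a regression ignores clustering, a selection criterion tends to admit variables that have no effect. R. Chen [1] counted these extra variables for Shao's GIC [2] in balanced orthogonal linear designs with $O(n^\theta)$ candidates, where $n$ is the sample size and $\theta<1/4$. The same work shows that the logistic estimator which ignores a random intercept converges to the Kullback–Leibler projection of White [3], and computes the attenuation of its coefficients (see also Neuhaus, Kalbfleisch and Hauck [4]).

We ask what the extra variables estimate. Each of them enters because it happens to be correlated with the omitted intercepts. If there are enough candidates, do they together rebuild the random intercept, and does this repair the coefficients of the true covariates?

The two extremes suggest that it does not. With no extra variables, logistic coefficients are attenuated. With enough of them to give each cluster its own intercept, the incidental parameter problem appears, and for clusters of size two the coefficients are doubled (Abrevaya [5]). We show that a familiar penalty nevertheless falls at exactly the right point between these extremes.

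The consistency theory of Chen and Chen [6] and of Kim, Kwon and Choi [7] gives conditions under which no extra variable is chosen. Lv and Liu [8] allow misspecification, with the best fixed-effect model as the target. Fan, Guo and Hao [9] show that spurious variables predict the noise and bias the residual variance. The closest statistical work is that of Ye et al. [10], who study the shift of target that cluster effects cause in penalized regression and correct it with cluster-constant summaries of the covariates. To our knowledge, the limit of GIC found here, and its consistency for the mixed model, are new.

Several of our ideas come from data compression. Donoho [11] showed that describing noisy data as briefly as possible, at the noise level, produces a posterior sample of the signal. The functional in Definition 1.2 is familiar from coding with a mismatched random codebook (Dembo and Kontoyiannis [12]). Sparse combinations of Gaussian columns, chosen one at a time, attain the Gaussian rate–distortion function for squared error (Venkataramanan, Sarkar and Tatikonda [13]; see also [14]), which is the core of our linear case when the candidates are normal. For a general likelihood we choose columns along Föllmer's drift (see Lehec [15]) by rejection sampling (compare Harsha et al. [16]). Ohayon et al. [17] use a similar selection of noise vectors, with empirical support, in diffusion models.

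### 1.2 Overview

Section 2 shows that GIC asymptotically minimizes a tempered version of the mixed-model likelihood, with temperature $\tau$. The proof combines a counting bound with an explicit construction that attains it. Section 3.1 treats $\tau=1$, where the tempered likelihood is the true one, and lists standard criteria with this value. Section 3.2 locates the threshold $\tau_c$, and Section 3.3 recovers the doubling of coefficients as $\tau\to0$. The outside results that we use are stated in the Appendix.

### 1.3 Notations

**The True Model:** Cluster $i\le m$ has $n_i$ units, covariate rows $x_{ij}\in\mathbb R^p$ and a random intercept $u_i\sim N(0,\sigma_u^2)$, where $\sigma_u\ge0$. Given these, the responses $y_{ij}$ are independent with density proportional to $\exp\{(y\eta-b(\eta))/\phi\}$ at $\eta=x_{ij}\beta^*+u_i$. We consider three cases:

- the normal linear model, with $b(\eta)=\eta^2/2$ and $\phi=\sigma_e^2$;
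- the logistic model, with $b(\eta)=\log(1+e^\eta)$ and $\phi=1$;
- the Poisson model, with $b(\eta)=e^\eta$ and $\phi=1$.

We write $D_i$ for the covariates, responses and random intercept of cluster $i$, and $D$ for a generic cluster.

**The Working Model:** The responses are treated as independent, with linear predictor $x_{ij}\beta+(W\gamma)_i$. Here $W$ is the $m\times q$ matrix of candidate variables. Half the deviance of a cluster with offset $v$ is
$$\ell(D,\beta,v)=\phi^{-1}\sum_j\big[b(x_j\beta+v)-y_j(x_j\beta+v)+b^*(y_j)\big]\ge0,$$
where $b^*(y)=\sup_\eta\{y\eta-b(\eta)\}$. It is convex in $(\beta,v)$ and does not involve $u$.

Primes on functions denote derivatives in $v$. The number of nonzero entries of $\gamma$ is $|\gamma|_0$, and $e_1$ is the first unit vector. The variable $Z$ is standard normal, and $E_Z$ averages over $Z$ alone. Constants $c,C>0$ do not depend on $m$. Throughout,
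$$L=\log(q/m),\qquad \epsilon_m=(m^{-1}\log q)^{1/4}.$$

### 1.4 Definitions

**Definition 1.1 (GIC Estimator)** Let
$$\Gamma(\beta,\gamma)=\frac1m\Big[\sum_{i=1}^m\ell\big(D_i,\beta,(W\gamma)_i\big)+\frac\lambda2|\gamma|_0\Big].$$
A GIC estimator is any $(\hat\beta,\hat\gamma)$ with $\Gamma(\hat\beta,\hat\gamma)\le\inf\Gamma+o_p(1)$. We put $\hat v=W\hat\gamma$, $\hat s=\|\hat\gamma\|$ and $\hat k=|\hat\gamma|_0$.

The maximum likelihood fit of the model selected by GIC is such an estimator. The tolerance allows for submodels in which the maximum is not attained.

**Definition 1.2 (Admissible Functions)** A measurable $f(D,\beta,v)$ is admissible if it is continuous in $(\beta,v)$, bounded below, and at most $C_M(1+\|y\|^2)e^{|v|}$ whenever $\|\beta\|\le M$. For $s\ge0$, let
$$\psi_f(\beta,w,s)=-E\log E_Z\,e^{-f(D,\beta,w+sZ)}.$$
Let $Q_f^{\beta,s}$ be the law of $(D,v)$ under which $D$ has its true law and, given $D$, $v$ has density proportional to $e^{-f(D,\beta,v)}$ with respect to $N(0,s^2)$. The mean Kullback–Leibler distance of this conditional law from $N(0,s^2)$ is
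$$R_f(\beta,s)=\psi_f(\beta,0,s)-E_{Q_f^{\beta,s}}f.$$
If $f\ge0$, a *test function for $f$* is a measurable $\varphi(D,\beta,v)$, continuous in $(\beta,v)$, with $|\varphi|\le C(1+f)$.

**Definition 1.3 (Tempered Likelihood)** For $\tau>0$, let
$$\Psi_\tau(\beta,s)=-\tau\,E\log E_Z\,e^{-\ell(D,\beta,sZ)/\tau},$$
and let $\mathcal M_\tau$ be its set of minimizers over $\mathbb R^p\times[0,\infty)$. We write $Q_\tau^{\beta,s}$ and $R_\tau$ for $Q_f^{\beta,s}$ and $R_f$ with $f=\ell/\tau$.

### 1.5 Assumptions

The following three assumptions hold throughout.

**Assumption 1.1** The $D_i$ are iid, $p$ is fixed, and $2\le n_i\le N$. The rows $x_{ij}$ are bounded and have first entry $1$. The intercept $u_i$ is independent of $n_i$ and the covariates. The matrix $E\sum_jx_j^\top x_j$ is positive definite.

**Assumption 1.2** The entries of $W$ are iid copies of a fixed sub-Gaussian variable $\xi$ with mean $0$ and variance $1$, and are independent of the $D_i$.

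**Assumption 1.3** As $m\to\infty$, we have $q/m\to\infty$, $\log q=o(m)$, and $\lambda/(2L)\to\tau\in(0,\infty)$ in probability.

**Remark:** Since $\lambda$ may be random, $\sigma_e^2$ may be replaced by a consistent estimator such as the within-cluster residual mean square. When $W$ has rank $m$, this is the full-model estimator used in the criterion $\Gamma^{G1}$ of [1]. □

Under Assumption 1.1, $\ell$ is admissible and the responses have all moments. For admissible $f$, Jensen's inequality gives $\psi_f\le Ce^{|w|}$ on bounded sets of $(\beta,s)$. If $h\ge0$ is increasing, Chebyshev's association inequality gives
$$E_{Q_f^{\beta,s}}[h(f)\mid D]\le E_Z\,h\big(f(D,\beta,sZ)\big).\tag{1.1}$$
By dominated convergence, $\psi_f$, $R_f$ and the means of test functions under $Q_f^{\beta,s}$ are therefore continuous in their arguments. The same bounds justify the differentiations under the expectation made below.

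## 2 The General Model

### 2.1 Asymptotic Limit of the Selected Fit

**Theorem 2.1** *Under Assumptions 1.1–1.3, in each of the three models, every GIC estimator has the following properties, with all limits in probability.*

1. *$\Gamma(\hat\beta,\hat\gamma)\to\min\Psi_\tau$, and the distance from $(\hat\beta,\hat s)$ to $\mathcal M_\tau$ tends to $0$.*
2. *For every test function $\varphi$ for $\ell$,*
$$\frac1m\sum_i\varphi(D_i,\hat\beta,\hat v_i)-E_{Q_\tau^{\hat\beta,\hat s}}\,\varphi\to0.$$
3. *$\hat kL/m-R_\tau(\hat\beta,\hat s)\to0$.*

The proof is given in Section 2.4, after five lemmas.

**Lemma 2.1** *The function $\Psi_\tau\ge0$ is strictly convex in the first entry of $\beta$, and it tends to infinity as $\|\beta\|+s\to\infty$. In particular, $\mathcal M_\tau$ is nonempty and compact.*

**Proof:** Strict convexity is clear when $s=0$. For $s>0$, the function $w\mapsto-\log E_Ze^{-\ell(D,\beta,w+sZ)/\tau}$ is nonnegative and real analytic, and it is convex by Proposition A.3. If it were affine on an interval, it would be affine everywhere and hence constant. This is impossible, because $\ell\to\infty$ in at least one direction of $v$.

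Next fix the covariates of a cluster and $\beta$, and choose $j$ to maximize $|x_j\beta|$. There is an event of conditional probability at least $c$ on which
$$\ell(D,\beta,v)\ge c|x_j\beta+v|-C\qquad\text{for all }v.$$
In the linear model take $|y_j|\le1$, and in the Poisson model take $y_j=1$. In the logistic model take a second unit $j'$, and give response $0$ to whichever of $j,j'$ has the larger linear predictor and response $1$ to the other. Then $\ell\ge\log(1+e^{\eta})+\log(1+e^{-\eta})\ge|\eta|$, where $\eta=x_j\beta+v$.

Since $\ell\ge0$ off this event,
$$\Psi_\tau(\beta,s)\ge c\,E\big[-\tau\log E_Ze^{-c|x_j\beta+sZ|/\tau}\big]-C.$$
If $s\to\infty$, the bracket tends to infinity. If $s$ is bounded and $\|\beta\|\to\infty$, pass to a subsequence on which $\beta/\|\beta\|$ converges. By positive definiteness, the bracket then tends to infinity with positive probability. Fatou's lemma completes the proof. □

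### 2.2 A Lower Bound for All Submodels

Write $\gamma=\gamma^\sharp+\gamma^\flat$, where $\gamma^\sharp$ keeps the entries with $|\gamma_j|>\epsilon_m$. Let $w_\gamma=\sum_j\gamma_j^\sharp\xi_j$, where the $\xi_j$ are new independent copies of $\xi$. For $\|\gamma\|\le M$ these variables are uniformly sub-Gaussian. We write $E_w$ for the average over $w_\gamma$ alone.

**Lemma 2.2** *For admissible $f$ and $M<\infty$, uniformly in $\|\beta\|\le M$ and $\|\gamma\|\le M$,*
$$\frac1m\sum_if\big(D_i,\beta,(W\gamma)_i\big)+\frac Lm|\gamma|_0\ \ge\ E_w\psi_f(\beta,w_\gamma,\|\gamma^\flat\|)-o_p(1).$$

**Proof:** *Step 1: Reduction.* Let
$$f_K(D,\beta,v)=\inf_{\tilde\beta,\tilde v}\big\{\min(f(D,\tilde\beta,\tilde v),K)+K\|\beta-\tilde\beta\|+K|v-\tilde v|\big\}.$$
Then $f_K\uparrow f$. By Dini's theorem, $\psi_{f_K}\uparrow\psi_f$ uniformly on compact sets, and the difference is at most $Ce^{|w|}$. So the right side for $f_K$ converges uniformly to the right side for $f$.

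We may therefore assume that $|f|\le K$ and that $f$ is Lipschitz in $(\beta,v)$, uniformly in $D$. Then
$$g(D,\beta,w,s)=-\log E_Ze^{-f(D,\beta,w+sZ)}$$
is bounded by $K$ and is Lipschitz in $(\beta,w,s)$. The claim is trivial unless $|\gamma|_0\le k_0=2Km/L$, and $k_0=o(m)$.

*Step 2: Counting.* Uniformly in $k\le k_0$,
$$\binom qk\le e^{kL}(em/k)^k\le e^{kL+o(m)}.\tag{2.1}$$
By Proposition A.1 and a union bound, with probability tending to one every submatrix of $W$ with at most $k_0$ columns has norm at most $C\sqrt m$. On this event, for a fixed support, the averages over $i$ of $f$ and $g$ are Lipschitz in the parameters with a constant free of $m$.

*Step 3: The small coefficients.* Fix $\delta>0$. For each pair of supports of $\gamma^\sharp$ and $\gamma^\flat$, choose a $\delta$-net inside the corresponding set of points $(\beta,\gamma)$. By (2.1), there are at most
$$\binom qk2^k(C/\delta)^{k+p}\le e^{kL+o(m)}$$
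net points with $|\gamma|_0=k$. For one such point put
$$f_i=f(D_i,\beta,(W\gamma)_i),\qquad g_i=g\big(D_i,\beta,(W\gamma^\sharp)_i,\|\gamma^\flat\|\big).$$
Condition on the $D_i$ and on the columns in the support of $\gamma^\sharp$. The variables $(W\gamma^\flat)_i$ are then iid. By Proposition A.2, the conditional mean of $e^{-f_i}$ is at most $e^{-g_i+C\epsilon_m}$. Markov's inequality gives
$$P\Big(\sum_if_i+kL<\sum_ig_i-\delta m\Big)\le e^{-kL-\delta m+o(m)}.$$
Sum over the net points and over $k$, and apply Step 2. With probability tending to one,
$$\sum_if_i+L|\gamma|_0\ge\sum_ig_i-C\delta m$$
for all the parameters under consideration.

*Step 4: The large coefficients.* We have
$$|\gamma^\sharp|_0\log q\le M^2\epsilon_m^{-2}\log q=M^2\sqrt{m\log q}=o(m).$$
So the triples $(\beta,\gamma^\sharp,s)$ with $s\le M$ have a $\delta$-net, formed support by support, of size $e^{o(m)}$. By Hoeffding's inequality and Step 2, with probability tending to one $m^{-1}\sum_ig_i$ is uniformly within $C\delta$ of its mean. That mean is $E_w\psi_f(\beta,w_\gamma,\|\gamma^\flat\|)$. Finally, let $\delta\to0$. □

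The next lemma describes the case of equality.

**Lemma 2.3** *Let $f\ge0$ be admissible. Let $(\beta_m,\gamma_m)$ be random and bounded in probability, with $\|\gamma_m^\sharp\|\to0$ in probability. Put $s_m=\|\gamma_m\|$ and $P_m\varphi=m^{-1}\sum_i\varphi(D_i,\beta_m,(W\gamma_m)_i)$. Suppose that*
$$P_mf+\frac Lm|\gamma_m|_0\le\psi_f(\beta_m,0,s_m)+o_p(1).\tag{2.2}$$
*Then $P_m\varphi-E_{Q_f^{\beta_m,s_m}}\varphi\to0$ for every test function $\varphi$ for $f$, and $L|\gamma_m|_0/m-R_f(\beta_m,s_m)\to0$, both in probability.*

**Proof:** We may assume that $(\beta_m,\gamma_m)$ is bounded. Let $|\varphi|\le c_0(1+f)$ and $|t|\le1/(2c_0)$. Then $f_t=f+t\varphi$ is admissible, and $|\varphi|\le2c_0(1+f_t)$.

The first $t$-derivative of $\psi_{f_t}(\beta,0,s)$ at $t=0$ is $E_{Q_f}\varphi$. The second derivative is $-E\operatorname{Var}_{Q_{f_t}}(\varphi\mid D)$, which by (1.1) is bounded on bounded sets of $(\beta,s)$.

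Since $\|\gamma_m^\sharp\|\to0$, Lemma 2.2 applied to $f_t$ gives
$$P_mf_t+\frac Lm|\gamma_m|_0\ge\psi_{f_t}(\beta_m,0,s_m)-o_p(1)\ge\psi_f(\beta_m,0,s_m)+tE_{Q_f}\varphi-Ct^2-o_p(1).$$
Subtracting (2.2) leaves
$$t\,(P_m\varphi-E_{Q_f}\varphi)\ge-Ct^2-o_p(1).$$
Small $t$ of both signs give the first claim. The case $t=0$ shows that (2.2) is an equality up to $o_p(1)$. Together with the first claim for $\varphi=f$, this gives the second. □

### 2.3 A Submodel That Attains the Bound

**Lemma 2.4** *Let $s>0$. Let $f(D,v)\ge0$ and its first four derivatives in $v$ be uniformly bounded. There is a random $\gamma\in\mathbb R^q$, with $\gamma^\sharp=0$ and $P(\|\gamma\|=s)\to1$, that satisfies (2.2) and*
$$E\big[e^{2|(W\gamma)_i|}\,\big|\,D_1,\dots,D_m\big]\le C\qquad\text{for all }i.\tag{2.3}$$

**Proof:** Extend $W$ by infinitely many further iid columns, and condition on the $D_i$. Put $T=s^2$ and
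$$V_i(t,v)=-\log E_Z\,e^{-f(D_i,\,v+\sqrt{T-t}\,Z)},\qquad0\le t\le T.$$
The heat equation gives $\partial_tV_i=(V_i'^2-V_i'')/2$. The first four $v$-derivatives of $V_i$ are uniformly bounded. Hence so are $\partial_tV_i'$ and $\partial_t^2V_i$, and Taylor's formula gives
$$V_i(t+h,v+\sqrt h\,z)-V_i(t,v)=\sqrt h\,V_i'z+\frac h2V_i'^2+\frac h2V_i''(z^2-1)+O\big(h^{3/2}(1+|z|^3)\big).\tag{2.4}$$

*The construction.* Let $\delta_m=\epsilon_m^{1/2}+L^{-1/4}$ and $L_0=(1-\delta_m)L$. Start from $t=0$ and $v=0\in\mathbb R^m$. At the state $(t,v)$, put
$$a=\big(V_i'(t,v_i)\big)_{i\le m},\qquad h=\min\{\epsilon_m^2,\ T-t,\ 2L_0/\|a\|^2\},\qquad\theta=-\sqrt h\,a.$$
Thus $\|\theta\|^2\le2L_0$ and $|\theta_i|\le C\sqrt h\le C\epsilon_m$. Let $\Lambda$ be the cumulant generating function of $\xi$, and let
$$\rho(z)=\exp\Big\{\theta^\top z-\sum_i\Lambda(\theta_i)\Big\}.$$
Inspect the columns not yet inspected, in order. Accept a column $z$ with probability $\min\{1,e^{-L}\rho(z)\}$. Give the first accepted column the coefficient $\sqrt h$, and move to $(t+h,v+\sqrt h\,z)$. Stop when $t=T$. At each step the uninspected columns are still iid given the past.

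*The law of an accepted column.* Let $P_\theta$ have density $\rho$ with respect to the law of a column. Under $P_\theta$ the coordinates are independent, with means $\theta_i(1+O(\epsilon_m))$ and bounded variances. Hence $\log\rho$ has mean at most $L_0(1+C\epsilon_m)\le(1-\delta_m/2)L$ and variance $O(L)$. Since $\delta_m^2L\to\infty$, Chebyshev's inequality gives $P_\theta(\rho\le e^L)\ge1/2$ for large $m$.

Each inspected column is therefore accepted with probability at least $e^{-L}/2$. The accepted column has density proportional to $\min(\rho,e^L)$, and this density is at most $2\rho$. Consequently, given the past,
$$E\,\theta^\top z=E_{P_\theta}\theta^\top z+O(\sqrt L)=\|\theta\|^2+o(L).\tag{2.5}$$

The logarithm of the same density is $|\theta_i|$-Lipschitz in $z_i$. Given the other coordinates, $z_i$ therefore has density $e^{r(z_i)}/Ee^{r(\xi)}$ with respect to the law of $\xi$, for some $r$ with $|r(z_i)|\le C\sqrt h\,|z_i|$. It follows that
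$$Ez_i=O(\sqrt h),\qquad Ez_i^2=1+O(\sqrt h),\qquad Ee^{4|z_i|}\le C.\tag{2.6}$$
By (2.4)–(2.6), the conditional expected change of $\sum_iV_i$ in one step is
$$-\tfrac12\|\theta\|^2+o(L)+O(m\epsilon_mh),\tag{2.7}$$
with error terms uniform over the states.

*The number of steps.* Call this number $k$. Since $\|a\|^2\le Cm$ and $\epsilon_m^2\ge L/m$, every step but the last has $h\ge cL/m$. Thus $k\le Cm/L$. Moreover, $\|\theta\|^2=2L_0$ in all but at most $T/\epsilon_m^2+1=o(m/L)$ steps.

Now sum (2.7) over the steps. The step lengths add up to $T$, and $V_i(T,\cdot)=f(D_i,\cdot)$. Averaging over the $D_i$ as well, we obtain
$$EY\le\psi_f(\beta,0,s)+o(1),\qquad Y=\frac1m\sum_if(D_i,v_i)+\frac Lmk,\tag{2.8}$$
where the argument $\beta$ plays no role.

The expected number of inspected columns is at most $2e^L\cdot Cm/L=o(q)$. So with probability tending to one only the original $q$ columns are used; otherwise set $\gamma=0$. All coefficients are at most $\epsilon_m$, and their squares add up to $T$. Lemma 2.2 gives $Y\ge\psi_f(\beta,0,s)-o_p(1)$. Since $Y\ge0$, this and (2.8) imply that $Y\to\psi_f(\beta,0,s)$ in probability, which gives (2.2).

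Finally, (2.6) gives $Ee^{\pm2\sqrt h\,z_i}\le1+Ch$. So $e^{\pm2v_i-Ct}$ are supermartingales along the steps, and (2.3) follows. □

**Remark:** By (2.7), a typical step lowers $\sum_iV_i$ by about $L$. This is the price that Lemma 2.2 charges for one variable. □

**Lemma 2.5** *If $\lambda=2\tau L$, then $\inf\Gamma\le\min\Psi_\tau+o_p(1)$.*

**Proof:** Fix $(\beta,s)\in\mathcal M_\tau$. If $s=0$, take $\gamma=0$ and use the law of large numbers.

If $s>0$, let $\chi$ be smooth with compact support, with $0\le\chi\le1$ and $\chi=1$ on $[-1,1]$. Apply Lemma 2.4 to
$$f(D,v)=\tau^{-1}\ell(D,\beta,v)\,\chi(v/K_2)\,1\{\|y\|\le K_1\}.$$
By (2.3), the variables $\ell(D_i,\beta,(W\gamma)_i)$ have uniformly bounded second moments. Apply Lemma 2.3 to the test functions $\min(\ell,B)$, and let $B\to\infty$. This gives, in probability,
$$\Gamma(\beta,\gamma)\to E_{Q_f}\ell+\tau R_f=\tau\psi_f(\beta,0,s)+E_{Q_f}(\ell-\tau f).$$
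The first term is at most $\Psi_\tau(\beta,s)$, because $\tau f\le\ell$. The second is at most
$$E\big[E_Z\ell;\ \|y\|>K_1\big]+E\left[\frac{E_Z[\ell\,1\{s|Z|>K_2\}]}{E_Ze^{-\ell/\tau}};\ \|y\|\le K_1\right],$$
where $\ell=\ell(D,\beta,sZ)$. The denominator is bounded away from zero on $\{\|y\|\le K_1\}$. So the sum tends to zero when first $K_2\to\infty$ and then $K_1\to\infty$. □

### 2.4 Proof of the Theorem

Since $\ell\ge0$, replacing $\lambda$ by $2\tau L$ multiplies $\Gamma$ uniformly by $1+o_p(1)$. Also $\inf\Gamma\le\Gamma(0,0)=B+o_p(1)$, where $B=\Psi_\tau(0,0)$. We may thus take $\lambda=2\tau L$. Lemma 2.2 with $f=\ell/\tau$ states that, uniformly on bounded sets,
$$\Gamma(\beta,\gamma)\ge E_w\Psi_\tau(\beta+w_\gamma e_1,\|\gamma^\flat\|)-o_p(1).\tag{2.9}$$

We first bound the estimator. Suppose that $\|(\hat\beta,\hat\gamma)\|>M$, and rescale this point to have norm $M$. The support does not change. By convexity of $\ell$, the rescaled point $(\beta,\gamma)$ has $\Gamma(\beta,\gamma)\le2B+o_p(1)$.

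On the other hand, the norm of the random vector $(\beta+w_\gamma e_1,\|\gamma^\flat\|)$ has second moment $M^2$ and fourth moment at most $CM^4$. By the Paley–Zygmund inequality, it exceeds $M/2$ with probability at least $c$, where $c$ does not depend on $M$. By Lemma 2.1, the expectation in (2.9) then exceeds $2B+1$ if $M$ is large. Hence $\|(\hat\beta,\hat\gamma)\|\le M$ with probability tending to one.

Now (2.9) and Lemma 2.5 show that both $\Gamma(\hat\beta,\hat\gamma)$ and $E_w\Psi_\tau(\hat\beta+w_{\hat\gamma}e_1,\|\hat\gamma^\flat\|)$ converge in probability to $\min\Psi_\tau$.

Consider any bounded deterministic sequence $(\beta_m,\gamma_m)$ for which the second convergence holds. Pass to a subsequence on which $\beta_m\to\beta$, $\|\gamma_m^\flat\|\to s$, and $w_{\gamma_m}$ converges in law to some $w$. The first two moments converge too, so $Ew=0$. By Fatou's lemma, $(\beta+we_1,s)\in\mathcal M_\tau$ almost surely. Strict convexity in the intercept forces $w=0$. Thus
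$$\|\gamma_m^\sharp\|^2=Ew_{\gamma_m}^2\to0\qquad\text{and}\qquad(\beta,s)\in\mathcal M_\tau.$$

Applying this along almost surely convergent subsequences proves part 1, and shows that $\|\hat\gamma^\sharp\|\to0$ in probability. Since $\min\Psi_\tau\le\Psi_\tau(\hat\beta,\hat s)$, condition (2.2) holds with $f=\ell/\tau$. Lemma 2.3 gives parts 2 and 3. □

**Remark:** The law of the candidates does not appear in the limit. Normality of $u_i$ was not used either, and any sub-Gaussian law would do in this section. So GIC fits a *normal* random intercept even from candidates with values $\pm1$. □

## 3 The Choice of Penalty

### 3.1 The Case $\tau=1$: The Mixed Model

**Theorem 3.1** *Under Assumptions 1.1–1.3 with $\tau=1$, in each of the three models, every GIC estimator satisfies*
$$\hat\beta\to\beta^*,\qquad\|\hat\gamma\|^2\to\sigma_u^2,\qquad\frac{\hat k\log(q/m)}m\to I(u;y\mid x)$$
*in probability. Here $I(u;y\mid x)$ is the mutual information between the random intercept of a cluster and its responses, given its size and covariates.*

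*Let $\tilde u$ be drawn from the conditional law of $u$ given the observed data of the cluster, conditionally independently of $u$. Then, for every bounded measurable $\varphi(D,v)$ that is continuous in $v$,*
$$\frac1m\sum_i\varphi(D_i,\hat v_i)\to E\varphi(D,\tilde u)\qquad\text{in probability.}$$

**Proof:** Up to a factor free of the parameters, $E_Ze^{-\ell(D,\beta,sZ)}$ is the marginal likelihood of the mixed model. So $\Psi_1(\beta,s)-\Psi_1(\beta^*,\sigma_u)$ is the mean Kullback–Leibler distance between the two conditional laws of $y$ given $x$.

By Bayes' formula, $Q_1^{\beta^*,\sigma_u}$ is the law of $(D,\tilde u)$, and $R_1(\beta^*,\sigma_u)=I(u;y\mid x)$. In view of Theorem 2.1, it remains to check that the conditional law of $y$ determines $(\beta,s)$.

In the linear model, $\operatorname{Cov}(y_1,y_2\mid x)=s^2$. In the Poisson model, $E[y_1y_2\mid x]=e^{s^2}E[y_1\mid x]E[y_2\mid x]$. So $s$ is determined in both.

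In the logistic model, the odds of $(y_1,y_2)=(0,1)$ against $(1,0)$ determine $d=(x_2-x_1)\beta$. With $U=b'(x_1\beta+sZ)$, we have
$$P(y_1=1\mid x)=E_ZU,\qquad P(y_1=y_2=1\mid x)=E_ZG(U),\qquad G(t)=\frac{e^dt^2}{1+(e^d-1)t}.$$
The function $G$ is strictly convex on $[0,1]$. Suppose that another pair $(\tilde\beta,\tilde s)$, with $\tilde s>s$, gave the same law, and define $\tilde U$ from the same $Z$. Then $\tilde U-U$ has mean zero and changes sign once, from negative to positive, at some $Z=z_0$. Writing $U_0$ for the value of $U$ there,
$$E_ZG(\tilde U)-E_ZG(U)>E_Z\big[(G'(U)-G'(U_0))(\tilde U-U)\big]\ge0.$$
This is a contradiction, so $s$ is determined here too.

In all three models $E[y_j\mid x]$ is then a strictly increasing function of $x_j\beta$. Positive definiteness determines $\beta$. □

**Corollary 3.1** *Under Assumptions 1.1 and 1.2, with $q/m\to\infty$ and $\log q=o(m)$, the conclusions of Theorem 3.1 hold for each of the following criteria.*

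1. *The penalty $2\log\binom q{|\gamma|_0}$ in place of $\lambda|\gamma|_0$, with the search restricted to $|\gamma|_0\le m$.*
2. *The risk inflation penalty $\lambda=2\log q$ of Foster and George [18], or the squared Bonferroni threshold $\lambda=[\Phi^{-1}(1-\alpha/(2q))]^2$ with fixed $\alpha\in(0,1)$, provided that $\log q/\log m\to\infty$.*
3. *BIC, with $\lambda=\log\sum_in_i$, provided that $q=m^{3/2+o(1)}$.*

**Proof:** In cases 2 and 3, $\lambda/(2L)\to1$.

For case 1, compare with $\Gamma$ at $\lambda=2L$. We have $\log\binom qk\ge kL$ for $k\le m$, so the new criterion is at least $\Gamma$. A GIC estimator has $\hat k=O_p(m/L)$, so by (2.1) the two criteria agree at it up to $o_p(1)$. Hence every near-minimizer of the new criterion is a GIC estimator. □

**Remark:** No random effect is fitted and no integral is evaluated, and the variables that do the work are pure noise. When $\sigma_u>0$, about $mI(u;y\mid x)/\log(q/m)$ of them are selected. Given the rate $\tau=1$, more candidates thus lead to fewer extra variables. □

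### 3.2 Other Values of $\tau$

The function $\Psi_\tau(\beta,0)=E\ell(D,\beta,0)$ does not depend on $\tau$. It is strictly convex, and by Lemma 2.1 it has a unique minimizer $\beta^\star$. This is the Kullback–Leibler projection studied in [1]. Let
$$\hat\Delta=\frac{\sum_i\ell'(D_i,\hat\beta,\hat v_i)^2}{\sum_i\ell''(D_i,\hat\beta,\hat v_i)}.$$
This is the ratio of the cluster-robust (sandwich) to the model-based variance of the intercept score in the selected model.

**Theorem 3.2** *Consider the linear or the logistic model under Assumptions 1.1–1.3, with $\sigma_u>0$. There is $\tau_c\in(1,\infty)$, depending only on the law of $D$, for which the following hold in probability.*

1. *If $\tau>\tau_c$, then $\hat\beta\to\beta^\star$, $\hat s\to0$ and $\hat kL/m\to0$.*
2. *If $\tau<\tau_c$, then $\hat s$ and $\hat kL/m$ are bounded away from $0$ and $\infty$, and $\hat\Delta\to\tau$.*

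*In the linear model, $\hat\beta\to\beta^*$ for every $\tau$, and*
$$\tau_c=1+\frac{En_1^2}{En_1}\cdot\frac{\sigma_u^2}{\sigma_e^2}.$$
*If moreover all $n_i=N$ and $\tau<\tau_c$, then*
$$\hat s^2\to\sigma_u^2-\frac{(\tau-1)\sigma_e^2}N,\qquad\frac{\hat kL}m\to\frac12\log\frac{\tau_c}\tau.$$

**Proof:** Differentiation gives $\partial_\tau\Psi_\tau=R_\tau$, which is positive exactly when $s>0$. Define
$$\tau_c=\sup\{\tau:\ \min\Psi_\tau<\Psi_\tau(\beta^\star,0)\}.$$
By the proof of Theorem 3.1, $\Psi_1(\beta^*,\sigma_u)<\Psi_1(\beta^\star,0)$. Continuity in $\tau$ gives $\tau_c>1$.

For $\tau>\tau_c$, strict monotonicity in $\tau$ gives $\mathcal M_\tau=\{(\beta^\star,0)\}$. For $\tau<\tau_c$, every point of the compact set $\mathcal M_\tau$ has $s>0$. At such a point the heat equation gives
$$0=\frac{\partial\Psi_\tau}{\partial(s^2)}=\frac12E_{Q_\tau^{\beta,s}}\big[\ell''-\ell'^2/\tau\big].$$
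In both models $\ell''$ and $\ell'^2$ are test functions for $\ell$. So Theorem 2.1 gives parts 1 and 2.

It remains to show that $\tau_c$ is finite and to compute it in the linear model. In the logistic model $|\ell'|\le N$, so Proposition A.4 gives
$$\Psi_\tau(\beta,s)\ge E\ell(D,\beta,sZ)-N^2s^2/(2\tau).$$
For $\tau\ge1$, the set $\mathcal M_\tau$ lies in the compact set $\{\Psi_1\le\Psi_1(\beta^\star,0)\}$. On this set $E\ell(D,\beta,sZ)\ge E\ell(D,\beta,0)+cs^2$, because the derivative of the left side in $s^2$ is $E\ell''/2>0$. Hence all minimizers have $s=0$ once $\tau$ is large.

In the linear model, let $r_j=y_j-x_j\beta$, with cluster mean $\bar r$, and put $t=s^2/(\tau\sigma_e^2)$. A Gaussian integral gives
$$2\Psi_\tau(\beta,s)=E\Big[\frac{\sum_j(r_j-\bar r)^2}{\sigma_e^2}+\frac{n_1\bar r^2}{\sigma_e^2(1+n_1t)}+\tau\log(1+n_1t)\Big].$$
For each $t$, the unique minimizer in $\beta$ is $\beta^*$. With $\kappa=\sigma_u^2/\sigma_e^2$,
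$$2\Psi_\tau(\beta^*,s)-2\Psi_\tau(\beta^*,0)=E\Big[\tau\log(1+n_1t)-\frac{(1+\kappa n_1)n_1t}{1+n_1t}\Big].$$
The derivative at $t=0$ is negative when $\tau<1+\kappa En_1^2/En_1$.

For all other $\tau$, use $\log(1+n_1t)\ge n_1t/(1+n_1t)$ to bound the right side below by
$$t\,E\Big[n_1\,\frac{\tau-1-\kappa n_1}{1+n_1t}\Big].$$
Both $\tau-1-\kappa n_1$ and $1/(1+n_1t)$ decrease in $n_1$. By Chebyshev's association inequality under the size-biased law of $n_1$, this bound is nonnegative. This identifies $\tau_c$.

When all $n_i=N$, the minimizer satisfies $1+Nt=\tau_c/\tau$. Since the $t$-derivative vanishes there, $R_\tau=\partial_\tau\Psi_\tau=\frac12\log(1+Nt)$. □

**Remark 1:** Below $\tau_c$, the limit of $\hat\Delta$ measures the penalty and not the clustering. At $\tau=1$ it equals $1$, as it would if the clusters had no random intercept. □

**Remark 2:** With the variance estimate set to $\sigma_e^2$, the balanced-design formula in Theorem 2.11 of [1] gives about $qe^{-\lambda/(2\tau_c)}=me^{L(1-\tau/\tau_c)}$ extra variables, up to factors $e^{o(L)}$. Read outside its stated range, it exceeds the number of clusters precisely when $\tau<\tau_c$. Theorem 3.2 supplies the count in that regime. □

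### 3.3 Limiting Case: $\tau\to0$

**Theorem 3.3** *In the logistic model under Assumption 1.1, with all $n_i=2$,*
$$\lim_{\tau\downarrow0}\ \sup_{(\beta,s)\in\mathcal M_\tau}E\big[(x_1-x_2)(\beta-2\beta^*)\big]^2=0.$$

**Proof:** Let $\Psi_0(\beta)=E\inf_v\ell(D,\beta,v)$ and $d=x_1-x_2$. The infimum is $0$ for a concordant pair. For the responses $(1,0)$ it is $2\log(1+e^{-d\beta/2})$, and for $(0,1)$ it is $2\log(1+e^{d\beta/2})$.

The true odds of $(1,0)$ against $(0,1)$ are $e^{d\beta^*}$. So $\Psi_0$ is a multiple of the expected loss of a correctly specified logistic regression with coefficient $\beta/2$. Modulo the subspace on which $d\beta=0$ almost surely, it is strictly convex and is minimized at $2\beta^*$.

For $(\beta,s)\in\mathcal M_\tau$,
$$\Psi_0(\beta)\le\Psi_\tau(\beta,s)\le\Psi_\tau(2\beta^*,1).$$
As $\tau\downarrow0$, the right side decreases to $\Psi_0(2\beta^*)$ by monotone convergence. The claim follows. □

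### 3.4 Conclusions

With many irrelevant cluster-level candidates, the penalty of GIC moves the fit among three classical analyses of clustered binary data. A heavy penalty gives the limit of the pooled regression. For pairs, a light one approaches the doubled within-cluster coefficients of the regression with one intercept per cluster. The penalty $2\log(q/m)$, which is the cost of naming one selected variable, gives the mixed model.

These results describe what all-subsets selection does, and are not a proposal for fitting mixed models. They concern near-global minimizers, independent cluster-level candidates and bounded cluster sizes. We have not obtained a rate of convergence or a limiting distribution for $\hat\beta$, and we make no claim about stepwise searches.

## Appendix A Probability Results

**Proposition A.1** ([19], Theorem 4.4.5) *If $A$ is an $m\times k$ matrix of iid copies of $\xi$, then $P\{\|A\|>C(\sqrt m+\sqrt k+t)\}\le2e^{-t^2}$ for all $t>0$, where $C$ depends only on the law of $\xi$.*

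**Proposition A.2** ([20], Chapter 4) *Let $X_j$ be independent with mean zero and total variance $s^2>0$. For every $1$-Lipschitz $h$,*
$$\Big|Eh\Big(\sum_jX_j\Big)-Eh(sZ)\Big|\le Cs^{-2}\sum_jE|X_j|^3,$$
*where $C$ is an absolute constant.*

**Proposition A.3** (Prékopa [21]) *The convolution of two log-concave functions is log-concave.*

**Proposition A.4** (Gaussian concentration; [22], Theorem 5.5) *If $h$ is $K$-Lipschitz, then $\log Ee^{h(Z)}\le Eh(Z)+K^2/2$.*
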